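\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}

\begin{document}
\title{Sparse Polynomials and Optimal Restricted Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many random examples are needed before the empirical norm of every sparse low-degree polynomial is close to its true norm. For any $M$ monomials of degree at most $d$ on the Boolean cube, $O(d^5\delta^{-2}s\log(eM/s))$ uniform examples give the restricted isometry property of order $s$ with distortion $\delta$. At fixed degree and distortion this is optimal among all matrices, and it removes the extra logarithms in earlier bounds. The result covers Khatri--Rao products of sign matrices, and hence Hadamard binding. For Gaussian inputs and the full set of monomials, we show that the answer is instead $\Theta_d(s\log^d(eM/s))$.
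\end{abstract}

\section{Intro}
Sparse polynomial regression looks for $s$ relevant interactions among $M$ candidate monomials of degree at most $d$. The usual guarantees for greedy and thresholding algorithms require the design matrix to be a restricted isometry, meaning that it nearly preserves the norm of every $s$-sparse vector. For $d=1$ and random sign inputs, order $s\log(eM/s)$ examples suffice. Does the same number suffice when $d\ge2$?

The problem goes back to Nazer and Nowak \cite{NN}, who suggested that the pattern of interactions might affect the answer, and to Kekatos and Giannakis \cite{KG}. The theory of bounded orthonormal systems \cite{RV,B14,HR,BDJR} gives $O(s\log^2s\log M)$ examples. No argument at that level of generality can reach $s\log(eM/s)$, because the full Walsh system needs an extra factor of $\log s$ \cite{BLLMR}. Bounds for one fixed subspace \cite{Tik,BM} have tails too heavy for a union bound over supports. To our knowledge the question was open even for $d=2$.

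We show that the answer is yes, for every family of monomials, with a constant that is polynomial in $d$ (Theorem \ref{Thm:Main}). We also find the exact order for Gaussian inputs, where the answer is no (Theorem \ref{Thm:Gauss}). The proof uses multilinearity to remove one factor from every monomial at a time.

\section{Monomial Features and Multilinearity}
Logarithms are natural. The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ depend only on $d$. We write $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[Monomial Design]
Let $\F$ be a family of at most $M$ subsets of $[n]$. Its degree is the largest size of a member. The inputs are vectors $z^1,\dots,z^m\in\R^n$ whose entries are independent, with mean $0$ and variance $1$. They are \textbf{Boolean} if the entries are uniform signs and \textbf{Gaussian} if they are standard normal. For $x\in\R^\F$ put
\[
f_x(z)=\sum_{T\in\F}x_Tz_T,\qquad z_T=\prod_{v\in T}z_v .
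\]
For an integer $1\le s\le M$, let $\Sigma_s$ be the set of $x$ with $\|x\|\le1$ and at most $s$ nonzero entries. The \textbf{restricted isometry constant} is
\[
\delta_s=\sup_{x\in\Sigma_s}\Big|\frac1m\sum_{i=1}^mf_x(z^i)^2-\|x\|^2\Big| .
\]
\end{definition}

The monomials are orthonormal, so $\E f_x(z^i)^2=\|x\|^2$. Throughout, we abbreviate
\[
L=\log(eM/s),\qquad V=sL,\qquad p=2L .
\]
The difficulty is that a sparse polynomial can be very large on a few examples. Following Adamczak et al.\ \cite{ALLPT}, we measure this by the norms of submatrices.

\begin{definition}[Block Norms]
For an integer $k\ge1$, let
\[
\Gamma_k=\Gamma_k(\F,s)=\sup_{x\in\Sigma_s}\ \max_{I\subseteq[m],\,|I|\le k}\Big(\sum_{i\in I}f_x(z^i)^2\Big)^{1/2}.
\]
\end{definition}

Splitting $I$ into pieces gives $\Gamma_{qk}\le\sqrt q\,\Gamma_k$ for integers $q\ge1$. For Boolean inputs we have $|f_x|\le\sqrt s$, so $\Gamma_k\le\sqrt{ks}$.

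\subsection{Standard Inequalities}
Let $\xi$ be a vector of independent uniform signs or of independent standard Gaussians, and let $\varepsilon_i$ be independent uniform signs. We use the following published facts.
\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} \cite{OD}. For $q\ge2$ and real $w,c_i$,
\[
\Big(\E\Big|w+\sum_i c_i\xi_i\Big|^q\Big)^{2/q}\le w^2+(q-1)\sum_i c_i^2 .
\]
\item[(F2)] \emph{Talagrand's inequality and Gaussian concentration} \cite{Led}. For a closed convex set $G$,
\[
P(\xi\in G)\,P(\operatorname{dist}(\xi,G)\ge u)\le e^{-u^2/16}.
\]
A convex $\Lambda$-Lipschitz function of $\xi$ is sub-Gaussian about its mean, with parameter $C\Lambda$.
\item[(F3)] \emph{Contraction} \cite{LT}. If $H$ is $\Lambda$-Lipschitz and $H(0)=0$, then over any bounded set of vectors $t$,
\[
\E\sup_t\Big|\sum_i\varepsilon_iH(t_i)\Big|\le2\Lambda\,\E\sup_t\Big|\sum_i\varepsilon_it_i\Big| .
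\]
\item[(F4)] \emph{Dudley's bound for VC classes} \cite[Chapter 8]{Ver}. Suppose a class of sets $B\subseteq[m]$ has VC dimension at most $q$, where $q\ge1$, and all its members have size at most $\pi m$, where $0<\pi\le1$. Then
\[
\E\sup_B\Big|\sum_{i\in B}\varepsilon_i\Big|\le C\sqrt{qm\,\pi\log(e/\pi)}\le C\pi^{5/12}\sqrt{qm}.
\]
\item[(F5)] \emph{Bousquet's inequality} \cite[Chapter 12]{BLM}. Let $X$ be the supremum of the absolute averages, over $m$ iid samples, of a class of centered functions. Suppose each function is bounded in absolute value by $s$ and has variance at most $s$. Then $X\le2\E X+C\sqrt{su/m}+Csu/m$ with probability at least $1-e^{-u}$.
\end{enumerate}

For a vector $W$ indexed by a subfamily of $\F$, write $|W|_q=(M^{-1}\sum_T|W_T|^q)^{1/q}$. H\"older's inequality gives
\begin{equation}\label{Eq:Holder}
|\langle W,x\rangle|\le\sqrt s\,(M/s)^{1/p}|W|_p\le\sqrt{es}\,|W|_p\qquad(x\in\Sigma_s).
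\end{equation}
For fixed Boolean inputs and $I\subseteq[m]$, apply this and (F1) to $W_T=\sum_{i\in I}\xi_iz^i_T$. The result is
\begin{equation}\label{Eq:Linear}
\E_\xi\sup_{x\in\Sigma_s}\Big|\sum_{i\in I}\xi_if_x(z^i)\Big|^2\le2e\,|I|\,V .
\end{equation}

\subsection{Isolating One Factor}
A monomial is linear in each of its variables. We choose one variable from each monomial so that no variable is chosen too often. In this subsection $\F$ has degree at most $j$, where $j\ge1$, and
\[
\Delta=\lceil s^{1-1/j}\rceil .
\]

\begin{lemma}[Choice of Roots]\label{Lm:Roots}
Given at most $s$ nonempty members of $\F$, one can choose a root $r(T)\in T$ for each so that every variable is the root of at most $\Delta$ of them.
\end{lemma}
\begin{proof}
Suppose $q$ of the sets together contain $w$ variables. Then $q\le w^j$, so $q=q^{1-1/j}q^{1/j}\le\Delta w$. Hall's theorem matches the sets into $\Delta$ copies of the variables.
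\end{proof}

For $A\subseteq[n]$, define
\[
\F_A=\{T\in\F:|T\cap A|=1\},\qquad \F'_A=\{T\setminus A:T\in\F_A\}.
\]
The family $\F'_A$ has at most $M$ members and degree at most $j-1$. Let $\Sigma^A$ consist of those $x\in\Sigma_s$ supported on $\F_A$ for which each $v\in A$ lies in at most $\Delta$ sets of the support. Define $\Gamma^A_k$ like $\Gamma_k$, with $\Sigma^A$ in place of $\Sigma_s$.

\begin{lemma}[Decoupling the Roots]\label{Lm:Decouple}
Let $A$ contain each variable independently with probability $1/j$. For all inputs and all $k$,
\[
\Gamma_k\le\sqrt k+\sqrt{ej}\,\big(\E_A(\Gamma^A_k)^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $x\in\Sigma_s$. Its constant term contributes at most $\sqrt k$, so assume there is none. Choose roots for its support by Lemma \ref{Lm:Roots}. The event $T\cap A=\{r(T)\}$ has probability
\[
\pi_T=j^{-1}(1-1/j)^{|T|-1}\ge1/(ej).
\]
Set $x^A_T=x_T/\pi_T$ on this event and $x^A_T=0$ otherwise. Then $x=\E_Ax^A$, $\E_A\|x^A\|^2\le ej$, and $x^A\in\|x^A\|\Sigma^A$. The Euclidean norm of $f_x$ on any $k$ examples is therefore at most $\E_A[\|x^A\|\,\Gamma^A_k]$. Apply Cauchy--Schwarz.
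\end{proof}

\subsection{Summary}
It is enough to study polynomials of the form $\sum_{v\in A}z_vg_v(z)$, where the $g_v$ do not involve the variables in $A$. Each $g_v$ has smaller degree and only about $s^{1-1/j}$ terms. This saving will absorb the logarithms lost in the next section.

\section{Superposition, Concentration, and Block Norms}
By duality, $\Gamma_k^A$ measures how well a weighted superposition of $k$ rows of the design can align with a sparse vector. A familiar approach, used for row products by Rudelson \cite{Rud}, conditions on all factors but one and groups the weights by size. Bounding each group separately would incur the main term $\sqrt V$ once per group.

We avoid this by moving the inputs of each group slightly, so that the running superposition stays in a ball for $|\cdot|_p$. The squared radii of these balls add, and the main term appears only once. The cost of the moves involves only the sparser polynomials $g_v$.

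\subsection{Lowering the Degree}
\begin{lemma}[One Step]\label{Lm:Step}
Let the inputs be Boolean or Gaussian. Fix $A$ and condition on all entries $z^i_v$ with $v\notin A$. Put
\[
\psi^i=(z^i_{T\setminus A})_{T\in\F_A},\qquad K=\max_i|\psi^i|_p,\qquad\Gamma'_h=\Gamma_h(\F'_A,\Delta).
\]
There is a random variable $Y\ge0$, with conditional second moment at most $C$, such that for all $1\le k\le m$,
\[
\Gamma^A_k\le CK\sqrt V+Y\sum_{h<4k}\sqrt{\log(e+m/h)}\;\Gamma'_h .
\]
Here $h$ runs over $1,4,16,\dots$.
\end{lemma}
\begin{proof}
We may assume $K>0$, since otherwise $\Gamma_k^A=0$. Let $\phi^i=(z^i_T)_{T\in\F_A}$, and let $N(W)=\sup_{x\in\Sigma^A}\langle W,x\rangle$, which is a seminorm. Then $\Gamma^A_k$ is the supremum of $N(\sum_iy_i\phi^i)$ over unit vectors $y$ with at most $k$ nonzero entries.

\emph{Discretizing the weights.} A pattern of depth $\ell\ge0$ is a vector
\[
y\in\{0,\pm1,\pm2^{-1},\dots,\pm2^{-\ell}\}^m\quad\text{with}\quad\|y\|^2\le5 .
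\]
The depth is part of the pattern, and we use only depths with $4^\ell<4m$. The parent $y^-$ is the pattern of depth $\ell-1$ obtained by zeroing the entries of modulus $2^{-\ell}$. The only pattern of depth $-1$ is $0$.

Given a $k$-sparse unit vector, take the least $\ell$ with $4^\ell\ge k$. Round the modulus of each nonzero entry up to one of $1,2^{-1},\dots,2^{-\ell}$. The squared norm becomes at most $4+k4^{-\ell}\le5$. The original vector is a convex combination of sign changes of the rounded one. It therefore suffices to bound $N(\sum_iy_i\phi^i)$ for patterns with $4^\ell<4k$.

Write $\lambda_\ell=\log(e+m/4^\ell)$. A pattern has at most $5\cdot4^l$ entries of modulus $2^{-l}$. Hence the number of patterns of depth $\ell$ is at most
\begin{equation}\label{Eq:Count}
\prod_{l\le\ell}\exp(C4^l\lambda_l)\le\exp(C4^\ell\lambda_\ell).
\end{equation}

\emph{Moving the inputs.} For each pattern $y$ of depth $\ell$ we construct a random vector $W_y$. Under our conditioning it will depend only on the examples in the support of $y$, and it will satisfy
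\begin{equation}\label{Eq:Ball}
|W_y|_p^2\le pK^2\big(\|y\|^2+2-2^{-\ell}\big).
\end{equation}
At depth $-1$ take $W_0=0$. At depth $\ell\ge0$, let $I$ be the support of $y-y^-$ and let $\xi=(z^i_v)_{i\in I,v\in A}$. The array $\xi$ is independent of $W_{y^-}$. Define a linear map $\mathcal L_y$ on $\R^{I\times A}$ by
\[
(\mathcal L_y\zeta)_T=\sum_{i\in I}y_i\zeta_{iv}\psi^i_T,\qquad\text{where }T\cap A=\{v\}.
\]
Thus $\mathcal L_y\xi=\sum_{i\in I}y_i\phi^i$. Condition on $W_{y^-}$. Jensen's inequality, (F1) in each coordinate, and the triangle inequality for $|\cdot|_{p/2}$ give
\begin{align*}
\E|W_{y^-}+\mathcal L_y\xi|_p^2
&\le\Big|W_{y^-}^2+p\sum_{i\in I}y_i^2(\psi^i)^2\Big|_{p/2}\\
&\le|W_{y^-}|_p^2+pK^2\sum_{i\in I}y_i^2
\;\le\;pK^2\big(\|y\|^2+2-2^{1-\ell}\big),
\end{align*}
where vectors are squared entrywise.

Let $G$ be the set of $\zeta$ for which $W_{y^-}+\mathcal L_y\zeta$ obeys the bound \eqref{Eq:Ball}. It is closed and convex. By Markov's inequality, $P(\xi\in G)\ge2^{-\ell}/7$. Let $\xi'$ be the point of $G$ nearest to $\xi$, and set
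\[
W_y=W_{y^-}+\mathcal L_y\xi',\qquad \zeta_y=\xi-\xi'.
\]
This completes the construction.

By (F2), $P(\|\zeta_y\|\ge u)\le7\cdot2^\ell e^{-u^2/16}$. Let $Y_0$ be the maximum of $\|\zeta_y\|/(2^\ell\sqrt{\lambda_\ell})$ over all patterns of all depths $\ell\ge0$. By \eqref{Eq:Count},
\[
P(Y_0\ge u)\le\sum_\ell7\cdot2^\ell\exp\big((C-u^2/16)4^\ell\lambda_\ell\big)\le Ce^{-u^2/32}
\]
once $u$ exceeds an absolute constant. So $\E Y_0^2\le C$.

\emph{The cost of a move.} For $x\in\Sigma^A$, write $f_x=\sum_{v\in A}z_vg_v$. Each $g_v$ has at most $\Delta$ monomials, all from $\F'_A$. The squared norms of their coefficient vectors sum to at most $1$. Since $|I|\le5\cdot4^\ell$,
\begin{align*}
\langle\mathcal L_y\zeta_y,x\rangle
&=\sum_{i\in I}\sum_{v\in A}y_i(\zeta_y)_{iv}\,g_v(z^i)\\
&\le2^{-\ell}\|\zeta_y\|\Big(\sum_{v\in A}\sum_{i\in I}g_v(z^i)^2\Big)^{1/2}
\le\sqrt5\,Y_0\sqrt{\lambda_\ell}\;\Gamma'_{4^\ell}.
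\end{align*}
The difference $\sum_iy_i\phi^i-W_y$ is the sum of the vectors $\mathcal L_{y'}\zeta_{y'}$, where $y'$ runs over $y$ and its ancestors of nonnegative depth. Also $N(W_y)\le CK\sqrt V$ by \eqref{Eq:Holder} and \eqref{Eq:Ball}. The lemma follows with $Y=\sqrt5\,Y_0$.
\end{proof}

\subsection{Iterating over the Degree}
Fix $d\ge1$ and define
\[
\theta=\frac1{6d},\qquad\omega_j(t)=\sqrt t\,(m/t)^{j\theta}\quad(0\le j\le d).
\]
The function $\omega_j$ is a multiple of a power of $t$ with exponent in $[1/3,1/2]$. Hence, for $t'\le t$ and for $h<4m$ a power of $4$,
\begin{equation}\label{Eq:Omega}
\frac{\omega_j(t')}{\omega_j(t)}\le\Big(\frac{t'}t\Big)^{1/3},\quad
\sum_{h<4k}\omega_j(h)\le C\omega_j(k),\quad
\sqrt{\log\Big(e+\frac mh\Big)}\le C\sqrt d\,\Big(\frac mh\Big)^\theta .
\end{equation}

\begin{theorem}[Block Norms of Boolean Designs]\label{Thm:Block}
Let the inputs be Boolean, let $\F$ have degree at most $d$, and let $m\ge V$. There is a random variable $Z\ge0$ with $\E Z^2\le1$ such that for all $1\le k\le m$,
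\[
\frac{\Gamma_k}{\sqrt m}\le Z\Big(a\,(V/m)^{1/3}+b\,(k/m)^{1/3}\Big),\qquad a=C\sqrt d,\quad b=(2d)^{Cd}.
\]
\end{theorem}
\begin{proof}
Let $\rho_0=(2d)^{C_0}$, with $C_0\ge2$ chosen below. If $s<\rho_0^d$, the claim follows from $\Gamma_k\le\sqrt{ks}$. For the remaining case we prove the following statement by induction on $j\le d$.

\emph{If $\F$ has degree at most $j$, $\rho_0^j\le s\le M$, and $m\ge V$, then the smallest $Z$ satisfying}
\begin{equation}\label{Eq:Induct}
\Gamma_k\le Z\big(a\,\omega_j(V)+b_j\,\omega_j(k)\big)\quad\text{for all }k\ge1
\end{equation}
\emph{has $\E Z^2\le1$.}

The numbers $a\ge1$ and $b_j$ are also chosen below. Only $k\le m$ needs checking, since $\Gamma_k=\Gamma_m$ for larger $k$. For $j=0$ we have $\Gamma_k\le\sqrt k$, and we take $b_0=1$.

Let $j\ge1$ and write $s=\rho^j$, so that $\rho\ge\rho_0$. Then $\rho_0^{j-1}\le\Delta\le2s/\rho\le s$. The number $V'=\Delta\log(eM/\Delta)$ satisfies
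\begin{equation}\label{Eq:Saving}
V'\le V,\qquad V'\le\frac{2s}\rho(L+\log s)\le\frac{4d\log\rho}\rho\,V .
\end{equation}
Fix $A$. The induction hypothesis applies to $(\F'_A,\Delta)$ and gives a variable $Z'$ that depends only on the entries outside $A$.

We bound $\sum_{h<4k}(m/h)^\theta\Gamma'_h$. For $h\le V'/\Delta$ we use $\Gamma'_h\le\sqrt{h\Delta}$. These terms grow geometrically, and their sum is at most
\[
C(m\Delta/V')^\theta\sqrt{V'}\le Cs^\theta\omega_j(V').
\]
For $h>V'/\Delta$ we use the induction hypothesis in the form
\[
(m/h)^\theta\Gamma'_h\le Z'\big(a\,(m/h)^\theta\omega_{j-1}(V')+b_{j-1}\,\omega_j(h)\big).
\]
At most $1+\log s$ of these values of $h$ satisfy $h\le V'$, and for them $(m/h)^\theta\omega_{j-1}(V')\le s^\theta\omega_j(V')$. For $h>V'$ the same expression is at most $\omega_j(h)$. Altogether,
\[
\sum_{h<4k}(m/h)^\theta\Gamma'_h\le C(1+Z')\Big(a(1+\log s)s^\theta\omega_j(V')+(a+b_{j-1})\,\omega_j(k)\Big).
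\]
Now $s^\theta\le\rho^{1/6}$ and $1+\log s\le2d\log\rho$. By \eqref{Eq:Omega} and \eqref{Eq:Saving},
\[
(1+\log s)s^\theta\omega_j(V')\le C\tau\,\omega_j(V),\qquad\tau=d^2\rho^{-1/6}\log^2\rho .
\]

Insert these bounds into Lemma \ref{Lm:Step}, where $K\le1$, and then into Lemma \ref{Lm:Decouple}. Put $X=(\E_A[Y^2(1+Z')^2])^{1/2}$. Conditioning on the entries outside $A$ shows that $\E X^2\le C$. With $\tilde Z=(1+X)/(\E(1+X)^2)^{1/2}$, we obtain for all $k\le m$
\[
\Gamma_k\le C_1\tilde Z\Big((\sqrt d+da\tau)\,\omega_j(V)+d(a+b_{j-1})\,\omega_j(k)\Big).
\]
Here $C_1\ge1$ is absolute and does not depend on $C_0$, $a$, or $b_{j-1}$.

Set $a=2C_1\sqrt d$ and $b_j=C_1d(a+b_{j-1})$. Choose $C_0$ so large that $C_1d\tau\le1/2$ for every $d\ge1$ and every $\rho\ge(2d)^{C_0}$. This proves \eqref{Eq:Induct}. Finally, $b_d\le(2d)^{Cd}$ and $\omega_d(t)=\sqrt m\,(t/m)^{1/3}$.
\end{proof}

\subsection{Summary}
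The bound on the block norms has two terms.
\begin{enumerate}
\item The first becomes small once $m$ exceeds $s\log(eM/s)$ by a power of $d$.
\item The second has a large coefficient $b$, but it decays with the fraction of examples used. Only $\log b$ will enter the sample size.
\end{enumerate}

\section{Restricted Isometry Analysis}
We treat large and small values of $f_x$ separately, as in Bourgain's work on covariance estimation \cite{B99}. From now on $\F$ is nonempty. For fixed inputs and a function $H$ of a real variable $u$, put
\[
\Rad(H)=\E_\varepsilon\sup_{x\in\Sigma_s}\Big|\frac1m\sum_{i=1}^m\varepsilon_iH(f_x(z^i))\Big| .
\]
Symmetrization gives $\E\delta_s\le2\,\E\Rad(u^2)$.

For each $t$, the class of sets $\{i:|f_x(z^i)|>t\}$ with $x\in\Sigma_s$ has VC dimension at most $CV$. Indeed, it suffices to consider at most $\binom Ms\le e^V$ supports. For each support, these sets are cut out by unions of two halfspaces in dimension at most $s$. On $q>s$ points they therefore have at most $e^V(eq/(s+1))^{2(s+1)}$ traces, which is less than $2^q$ when $q\ge CV$.

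\subsection{Large Values}
\begin{lemma}[Large Values]\label{Lm:Large}
Fix arbitrary inputs. Suppose $\alpha,\beta>0$ and $\Gamma_k/\sqrt m\le\alpha+\beta(k/m)^{1/3}$ for all $k\le m$. Then
\[
\Rad(u^2)\le4\alpha^2+C\beta^2\sqrt{V/m},
\]
and for every $t_0\ge\beta^5$,
\[
\Rad\big((u^2-t_0^2)_+\big)\le4\alpha^2+C\sqrt{V/m}.
\]
\end{lemma}
\begin{proof}
Fix $x\in\Sigma_s$ and $t>0$. Let $B=\{i:|f_x(z^i)|>t\}$, $\pi=|B|/m$, and $\mu=m^{-1}\sum_{i\in B}f_x(z^i)^2$. Then
\[
t^2\pi\le\mu\le4\max(\alpha^2,\beta^2\pi^{2/3}).
\]
If the maximum is $\alpha^2$, then $\pi\le4\alpha^2/t^2$ and $\mu\le4\alpha^2$. Otherwise $\pi\le(2\beta/t)^6$ and $\mu\le64\beta^6/t^4$. Let $t_1=(16\beta^6/\alpha^2)^{1/4}$. In both cases,
\[
\pi\le(2\beta/t)^6\ \text{ if }t\le t_1,\qquad\mu\le4\alpha^2\ \text{ if }t\ge t_1 .
\]
For any $t_0\ge0$, set $t_2=\max(t_0,t_1)$ and write
\[
(u^2-t_0^2)_+=\int_{t_0}^{t_2}2t\,\mathbf 1\{|u|>t\}\,dt+(u^2-t_2^2)_+ .
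\]
The last term contributes at most $4\alpha^2$ to $\Rad$. By (F4), the integral contributes at most
\[
C\sqrt{V/m}\int_{t_0}^\infty t\min\big(1,(2\beta/t)^{5/2}\big)\,dt .
\]
This integral is at most $C\beta^2$ when $t_0=0$, and at most $C\beta^{5/2}t_0^{-1/2}\le C$ when $t_0\ge\beta^5$.
\end{proof}

\subsection{Small Values}
Theorem \ref{Thm:Block} and the first bound of Lemma \ref{Lm:Large} already settle the problem for fixed $d$. The next lemma makes the dependence on $d$ polynomial. It applies Maurey's sampling argument at each level of $|f_x|$, an idea from Bourgain \cite{B14} and Haviv and Regev \cite{HR}.

\begin{lemma}[Small Values]\label{Lm:Small}
Fix Boolean inputs and let $R=\Gamma_m/\sqrt m$. For every integer $J\ge1$,
\[
\Rad\big(\min(u^2,4^J)\big)\le CJ^2R\sqrt{V/m}.
\]
\end{lemma}
\begin{proof}
A single monomial shows that $R\ge1$. Write
\[
\min(u^2,4^J)=\min(u^2,1)+\sum_{l=0}^{J-1}H_l(u),\qquad H_l(u)=\int_{2^l}^{2^{l+1}}2t\,\mathbf 1\{|u|>t\}\,dt .
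\]
The first term contributes at most $C\sqrt{V/m}$, by (F3) and \eqref{Eq:Linear}. It remains to show that $\Rad(H_l)\le C(l+1)R\sqrt{V/m}$. We may assume $4^l\le s$, since otherwise $H_l(f_x)=0$.

Let $x\in\Sigma_s$. Since $\sum_T|x_T|\le\sqrt s$, the function $f_x$ is the mean of a random function with values in $\{0\}\cup\{\pm\sqrt s\,z_T:T\in\F\}$. Average $q=\lceil C(l+1)s4^{-l}\rceil$ independent copies. By Hoeffding's inequality, at any given example the average differs from $f_x$ by more than $2^{l-2}$ with probability at most $2^{-5l}$. So some such average $g$ is within $2^{l-2}$ of $f_x$ on all but $2^{-5l}m$ examples. The set $I=\{i:|g(z^i)|>2^{l-1}\}$ then satisfies
\begin{gather}
|I|\le2^{-5l}m+|\{i:|f_x(z^i)|>2^{l-2}\}|\le17R^24^{-l}m,\label{Eq:SizeI}\\
|\{i\notin I:|f_x(z^i)|>2^l\}|\le2^{-5l}m.\label{Eq:Outside}
\end{gather}
Let $\mathcal I$ be the collection of sets $I$ obtained as $x$ varies. Counting the possible averages gives
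\[
\log|\mathcal I|\le\log\binom{2M+q}q\le q\log(e+2eM/q)\le C(l+1)^24^{-l}V .
\]

For $I\in\mathcal I$, let $X_I$ be the supremum of $|\sum_i\varepsilon_iH_l(f_x(z^i))|$ over those $x\in\Sigma_s$ that satisfy \eqref{Eq:Outside}. On $I$ we use (F3) and \eqref{Eq:Linear}, noting that $H_l$ is $2^{l+2}$-Lipschitz. Outside $I$ we use the integral defining $H_l$ and (F4). With \eqref{Eq:SizeI}, this gives
\[
\E X_I\le C2^l\sqrt{|I|V}+C4^l2^{-25l/12}\sqrt{mV}\le CR\sqrt{mV}.
\]
The vector $(H_l(f_x(z^i)))_i$ has at most $R^24^{-l}m$ nonzero entries, each at most $3\cdot4^l$. Hence $X_I$ is a convex function of $\varepsilon$ with Lipschitz constant $3\cdot2^lR\sqrt m$. By (F2),
\[
m\,\Rad(H_l)\le\E\max_{I\in\mathcal I}X_I\le CR\sqrt{mV}+C2^lR\sqrt{m\log|\mathcal I|}\le C(l+1)R\sqrt{mV}.\qedhere
\]
\end{proof}

\subsection{Boolean Inputs}
\begin{theorem}[Optimal Restricted Isometry]\label{Thm:Main}
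Let $\F$ be any family of $M$ sets of size at most $d$, where $d\ge1$, and let the inputs be Boolean. Let $1\le s\le M$ and $\delta,\eta\in(0,1)$. If
\[
m\ge C\delta^{-2}s\Big(d^4\log^4(ed)\,\log\frac{eM}s+\log\frac1\eta\Big),
\]
then $\delta_s\le\delta$ with probability at least $1-\eta$.
\end{theorem}
\begin{proof}
Put $D=d\log(ed)$, and take $Z,a,b$ from Theorem \ref{Thm:Block}, with $b\ge2$. Given the inputs, set
\[
\alpha=(1+Z)\,a\,(V/m)^{1/3},\qquad\beta=(1+Z)\,b,\qquad J=\lceil5\log_2\beta\rceil .
\]
Write $u^2=\min(u^2,4^J)+(u^2-4^J)_+$. Lemmas \ref{Lm:Large} and \ref{Lm:Small} give
\[
\Rad(u^2)\le4\alpha^2+CJ^2R\sqrt{V/m}.
\]
Since $m\ge V$, we have $\E\alpha^2\le Cd\sqrt{V/m}$. Since $J\le C(D+\log(1+Z))$, we have $\E J^4\le CD^4$. Also $R^2\le1+\delta_s$. Symmetrization and Cauchy--Schwarz now yield
\[
\E\delta_s\le CD^2\sqrt{V/m}\,\sqrt{1+\E\delta_s}.
\]
The left side is finite and $m\ge D^4V$, so $\E\delta_s\le CD^2\sqrt{V/m}$.

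The centered functions $f_x^2-\|x\|^2$ are bounded in absolute value by $s$, and their variance is at most $\E f_x^4\le s$. Apply (F5) with $u=\log(1/\eta)$.
\end{proof}

The same rate holds for all bounded inputs, with a larger constant.

\begin{corollary}[Bounded Inputs]\label{Cor:Bounded}
Suppose the entries of the inputs lie in $[-B,B]$ and $\F$ has degree at most $d$. For $m\ge V$,
\[
\E\delta_s\le(2dB)^{Cd}\sqrt{s\log(eM/s)/m}.
\]
\end{corollary}
\begin{proof}
Let $Z$ be the smallest number for which the inequalities of Theorem \ref{Thm:Block} hold. By multilinearity, $Z^2$ is convex in each single entry $z^i_v$. Replacing a centered variable in $[-B,B]$ by $B$ times a uniform sign can only increase the mean of a convex function. Make this replacement one entry at a time. The result is a Boolean design with column $T$ multiplied by $B^{|T|}\le B^d$. Hence $\E Z^2\le B^{2d}$. Apply the first bound of Lemma \ref{Lm:Large}, with $\alpha,\beta$ as in the last proof.
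\end{proof}

Next consider labels $y_i=f_x(z^i)+\sigma\xi_i$, where $x$ is $s$-sparse and the $\xi_i$ are standard Gaussians, independent of each other and of the inputs. Let $\Phi=(z^i_T)$ be the design matrix. Iterative hard thresholding \cite{BD} starts from $x^0=0$ and obtains $x^{t+1}$ by keeping the $s$ entries of largest modulus in $x^t+m^{-1}\Phi^\top(y-\Phi x^t)$.

\begin{corollary}[Learning Sparse Polynomials]
In the setting of Theorem \ref{Thm:Main}, let $3s\le M$ and $m\ge Cd^5s\log(eM/s)$. With probability at least $0.99$ over the inputs, for every $s$-sparse $x$ and every $t$,
\[
\E_\xi\|x^t-x\|^2\le2\cdot4^{-t}\|x\|^2+C\sigma^2\,\frac{s\log(eM/s)}m .
\]
\end{corollary}
\begin{proof}
With the stated probability, $\delta_{3s}\le1/4$. We follow the standard analysis \cite{BD,FR}. Let $w$ be the vector before thresholding, and let $S$ be the union of the supports of $x$ and $x^{t+1}$. As $x^{t+1}$ is a best $s$-sparse approximation to $w_S$,
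\[
\|x^{t+1}-x\|\le2\|(w-x)_S\|\le2\delta_{3s}\|x^t-x\|+\frac{2\sigma}m\sup_{x'\in\Sigma_{2s}}\langle\Phi^\top\xi,x'\rangle .
\]
Iterate this inequality and apply \eqref{Eq:Linear} with sparsity $2s$.
\end{proof}

Finally, take $d$ codebooks of independent uniform vectors in $\{\pm1\}^m$, of sizes $n_1,\dots,n_d$. Hadamard binding multiplies one vector from each codebook entrywise. Like every multilinear binding, it is a linear image of the tensor product representation \cite{Qiu}. Let $\Psi:\R^{n_1}\otimes\dots\otimes\R^{n_d}\to\R^m$ be the linear map that sends each basis tensor to the corresponding bound vector divided by $\sqrt m$.

\begin{corollary}[Hadamard Binding]
Let $M=n_1\cdots n_d$ and $m\ge Cd^5\delta^{-2}s\log(eM/s)$. With probability at least $0.99$, the map $\Psi$ preserves the squared norm of every weighted superposition of $s$ basis tensors up to a factor of $1\pm\delta$.
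\end{corollary}
\begin{proof}
Assign one variable to each code vector, and let $\F$ consist of the sets with one variable from each codebook. The matrix of $\Psi$ is then $\Phi/\sqrt m$.
\end{proof}

\subsection{Gaussian Inputs}
For $d=1$, Boolean and Gaussian inputs need the same order of examples. This fails at every higher degree, so Corollary \ref{Cor:Bounded} does not extend to sub-Gaussian inputs.

\begin{theorem}[Gaussian Sample Size]\label{Thm:Gauss}
Let $d\ge1$ and $n\ge2d$, let $\F$ consist of all $M$ subsets of $[n]$ of size at most $d$, and let the inputs be Gaussian. Let $1\le s\le M$ and $\delta\in(0,1)$.
\begin{enumerate}
\item If $m\ge C_d\,\delta^{-2}s\log^d(eM/s)$, then $\E\delta_s\le\delta$.
\item If $P(\delta_s\le1)\ge1/2$, then $m\ge c_d\,s\log^d(eM/s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, put $\rho=\lceil s^{1/d}\rceil\le n+1$ and $\nu=\rho\log(e(n+1)/\rho)$. Then $1\le\nu\le n+1$. Since $(n+1)^d\le C_dM$, we also have $\nu^d\le C_dsL^d$, and so we may assume $m\ge\nu^d$. We claim that for $j\le d$, every family $\mathcal G$ of degree at most $j$ satisfies
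\begin{equation}\label{Eq:GaussInduct}
\Gamma_k(\mathcal G,\rho^j)\le Z\big(\omega_j(\nu^j)+\omega_j(k)\big)\quad\text{for all }k,\qquad\E Z^2\le C_d .
\end{equation}
This is clear for $j=0$. For $j\ge1$, apply Lemmas \ref{Lm:Decouple} and \ref{Lm:Step} with size bound $(n+1)^j$ and sparsity $\rho^j$. In that application $\Delta=\rho^{j-1}$, $2\le p\le2d\nu/\rho$, and the first term of Lemma \ref{Lm:Step} is at most $CK\sqrt{\rho^jp}$.

To bound $K$, note that $\sum_{T\in\mathcal G_A}|z_{T\setminus A}|^p\le n(1+\sum_v|z_v|^p)^{j-1}$. Therefore
\[
K\le Q^{j-1},\qquad Q=1+\max_i\Big(\frac1n\sum_v|z^i_v|^p\Big)^{1/p}.
\]
Each term in the maximum has mean at most $\sqrt p$ and is a convex $n^{-1/p}$-Lipschitz function of $z^i$. By (F2),
\[
(\E Q^{2d})^{1/d}\le C_d\big(p+n^{-2/p}\log(em)\big)\le C_d\,p\log(em/\nu^j).
\]
The last step uses $\nu\le n+1$ and $n^{-2/p}\log(n+1)\le Cp$. It follows that
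\[
\E[K^2\rho^jp]\le C_d\,\nu^j\log^{j-1}(em/\nu^j)\le C_d\,\omega_j(\nu^j)^2 .
\]

For the sum in Lemma \ref{Lm:Step}, the induction hypothesis gives
\[
(m/h)^\theta\Gamma'_h\le Z'\big((m/h)^\theta\omega_{j-1}(\nu^{j-1})+\omega_j(h)\big),
\]
where $Z'$ depends only on the entries outside $A$. For $h>\nu^{j-1}$, the first term in parentheses is at most $\omega_j(h)$. There are at most $C_d\log(e\nu)$ other values of $h$. For each of them, that term is at most
\[
\nu^{(j-1)\theta}\omega_j(\nu^{j-1})\le\nu^{-1/6}\omega_j(\nu^j).
\]
So the whole sum is at most $C_dZ'(\omega_j(\nu^j)+\omega_j(k))$. Taking second moments and averaging over $A$, as in Theorem \ref{Thm:Block}, proves \eqref{Eq:GaussInduct}.

Now take $j=d$, and recall that $s\le\rho^d$. Lemma \ref{Lm:Large} with $\alpha=(1+Z)(\nu^d/m)^{1/3}$ and $\beta=1+Z$ gives
\[
\E\delta_s\le C_d\big((\nu^d/m)^{2/3}+\sqrt{V/m}\big)\le C_d\sqrt{sL^d/m}.
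\]

For the second part, let $w$ be the largest integer with $d\le w\le n/2$ and $\binom wd\le s$. Either $\binom{w+1}d>s$ or $w=\lfloor n/2\rfloor$, and in both cases $\binom wd\ge c_ds$. Also $w^d\le d^ds$, so $\log(en/w)\ge c_dL$.

We claim there is a number $t\ge c\sqrt{\log(en/w)}$ such that, with probability at least $3/4$, at least $w$ entries of $z^1$ exceed $t$ in modulus. If $n\ge16w$, choose $t$ with $P(|z^1_1|>t)=8w/n$ and use Chebyshev's inequality. Otherwise, choose $t$ with $P(|z^1_1|\le t)=1/8$ and apply Markov's inequality to the number of small entries.

On this event, let $S$ consist of the $d$-subsets of $w$ such entries. Let $x$ be the unit vector proportional to $(z^1_T)_{T\in S}$. With positive probability we also have $\delta_s\le1$, and then
\[
2m\ge f_x(z^1)^2\ge\binom wdt^{2d}\ge c_d\,sL^d .\qedhere
\]
\end{proof}

\section{Sample Size Comparison}
Any $m\times M$ matrix whose restricted isometry constant of order $2s\le M$ is at most $1/2$ has $m\ge cs\log(eM/s)$ \cite[Chapter 10]{FR}. At fixed degree and distortion, Theorem \ref{Thm:Main} is therefore optimal among all matrices. The pattern of interactions can change only the constant.

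Some growth with the degree is necessary. Take all monomials in $n=d$ variables and $s=2^{\lfloor d/2\rfloor}$. The design is a randomly subsampled Walsh matrix, which needs $\Omega(s\log s\log(M/s))$ rows \cite{BLLMR}. This is $\Omega(d\,s\log(eM/s))$. The best uniform factor thus lies between order $d$ and order $d^4\log^4(ed)$. We do not determine it, and we do not claim that the dependence on $\delta$ in Theorem \ref{Thm:Gauss} is optimal.

The small-ball method of Lecu\'e and Mendelson \cite{LM} already reaches order $s\log(eM/s)$ at fixed degree for a weaker, one-sided property, which suffices for $\ell_1$ recovery. It gives no upper bound on the empirical norms, and the small-ball constants supplied by hypercontractivity are exponential in $d$. The upper bound is also where Boolean and Gaussian inputs differ: in Theorem \ref{Thm:Gauss}, a single Gaussian example forces the extra logarithms.

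\section{Conclusion}
Theorem \ref{Thm:Main} shows that low-degree monomials of random signs form restricted isometries with as few examples as independent features do, up to a factor polynomial in the degree. Theorem \ref{Thm:Gauss} shows that at fixed distortion, Gaussian inputs cost exactly $d-1$ more logarithmic factors. Both upper bounds come from Lemma \ref{Lm:Step}, which removes one factor from every monomial while incurring the main term only once.

\end{document}
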